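# Almost-Hermitian Random Matrices: How Much the Complex Spectrum Remembers of the Real One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $J=H+ivA$, where $H$ and $A$ are independent $N\times N$ matrices from the Gaussian Unitary Ensemble. We study the mutual information $I_N$ between the spectrum of $J$ and that of the traceless part of $H$. For fixed $v>0$ it converges, as $N\to\infty$, to an explicit finite limit, about $2.107$ bits for Ginibre matrices. Asymptotically, all of it is carried by the low power sums of the real parts of the eigenvalues. For $0<v\le1$ we also prove bounds uniform in $N$ and $v$. They show that $I_N$ is of order $N$ precisely in the regime of weak non-Hermiticity, $v^2\asymp1/N$.

PACS numbers: 05.45.Mt, 02.10.Yn, 89.70.Cf

&nbsp;

Non-Hermitian random matrices model resonances of open chaotic systems, dissipative quantum dynamics and the stability of large networks. Often the matrix arises from a Hermitian one through a skew-Hermitian perturbation. The simplest example is $J=H+ivA$, with $H$ and $A$ drawn independently from the Gaussian Unitary Ensemble (GUE). Fyodorov, Khoruzhenko and Sommers [1] found all correlation functions of its eigenvalues. They showed that these pass from the Wigner-Dyson to the Ginibre form [2] when $v^2$ is of order $1/N$, the regime of *weak non-Hermiticity*.

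Much has been added since. The crossover kernel is universal [3,4], and the spacing distribution of the real parts is known [5]. For general $H$, the large-$N$ Brown measure of $J$ has been expressed through the level density of $H$ [6].

These works describe the spectrum of $J$ on its own, or relate mean densities. But each sample of $J$ comes with a sample of $H$, and one may ask *how much the complex eigenvalues reveal about the real levels from which they came*. This question appears not to have been raised. The closest results known to us are Ky Fan's theorem that the levels of $H$ majorize the real parts of the eigenvalues of $J$ [7], and the exact relations between eigenvalue and singular value statistics in [8]. Correlations of a fixed order cannot settle it, since information might hide in any function of the two spectra.

Here we determine this information in the limit of large $N$ at strong non-Hermiticity, and bound it throughout the crossover. We normalize the GUE by $\mathsf E|H_{jl}|^2=1$ and put

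$$q=\frac1{1+v^2},\qquad s=\frac{v^2}{1+v^2}.\tag{1}$$

In the notation of [1], $q=(1+\tau)/2$. Let $Z_j=x_j+iy_j$ be the eigenvalues of $J$. The identity $\sum x_j=\mathrm{Tr}\,H$ would make the information infinite for a trivial reason, so we let $\lambda$ be the spectrum of the *traceless part* of $H$. The mutual information $I_N=I(\lambda;Z)$ is the relative entropy, in nats, of the joint law of $(\lambda,Z)$ with respect to the product of its marginals. We prove two statements.

*For every fixed $v>0$,*

$$\lim_{N\to\infty}I_N=-\frac12\sum_{k=2}^\infty\ln\left(1-q^k-ksq^{k-1}\right).\tag{2}$$

*The same limit results if one retains only the power sums of orders $2,\dots,K$ of $\lambda$ and of the centered real parts, and lets $N\to\infty$ and then $K\to\infty$.*

*There are absolute constants $c,C>0$ such that, for all $N\ge2$ and $0<v\le1$,*

$$c\,\Phi-\tfrac12\le I_N\le C\,\Phi\ln(2+Nv^2),\qquad \Phi=N\ln\Big(1+\frac1{Nv^2}\Big).\tag{3}$$

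For $v=1$, Eq. (2) gives $-\frac12\sum_{k\ge2}\ln[1-(k+1)2^{-k}]\approx1.461$ nats.

The upper bounds are the difficult part. Given $Z$, the matrix $H$ is unitarily equivalent to a known matrix plus Gaussian noise *with zero diagonal*. For isotropic noise a Hermite expansion would bound the information. We shall use unitary invariance to trade off-diagonal noise for the missing diagonal noise. Below, $\|\cdot\|$ is the Euclidean or Hilbert-Schmidt norm, $h$ is differential entropy, and $c,C$ may change from line to line.

&nbsp;

We begin with the joint distribution of the two spectra. As in [1], write $J=U(Z+R)U^\dagger$ with $U$ unitary and $R$ strictly upper triangular. The Jacobian is $|V(Z)|^2$, where $V$ is the Vandermonde determinant, and

$$\mathrm{Tr}\,H^2=\|x\|^2+\tfrac12\|R\|^2,\qquad v^2\,\mathrm{Tr}\,A^2=\|y\|^2+\tfrac12\|R\|^2 .$$

So the variables $W_{jl}=R_{jl}/2$, $j<l$, are independent complex Gaussians of variance $s$, independent of $Z$. The matrix $U^\dagger HU$ has diagonal $x$ and off-diagonal entries $W_{jl}$. Thus the conditional law $\mathcal P_x$ of $\lambda$ given $Z$ involves only the real parts, and is symmetric in them.

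Let $\gamma$ be a standard real Gaussian vector. The density of $x$ is proportional to $e^{-\|x\|^2/2}\,\mathsf E|V(x+iv\gamma)|^2$. Since $V$ is harmonic,

$$\mathsf E|V(x+iv\gamma)|^2=e^{v^2\sum_j\partial_j\partial_j'}\,V(x)V(x')\big|_{x'=x}=\mathsf E\,V(x+v\gamma)^2 .$$

Completing the square, and using $s/q=v^2$, one recognizes the density of $\mu+\xi$. Here $\mu$ is the spectrum of a GUE matrix of variance $q$, and the $\xi_j$ are independent real Gaussians of variance $s$. This is the familiar Gaussian smoothing in the marginals of a Husimi function [9], and it is visible in the number variance of [1].

Removing traces, we arrive at the model

$$H=\mathrm{diag}\,\mu+W,\qquad x=\mu+\xi,\qquad I_N=I(\lambda;\mu,\xi).\tag{4}$$

Now $\mu_1<\dots<\mu_N$ is a traceless GUE spectrum of variance $q$, $W$ is an independent traceless GUE matrix of variance $s$, and $\xi$ is its diagonal. The spectrum of $H$ is $\lambda$.

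&nbsp;

Next we embed $I_N$ in a two-parameter family. Divide the indices into $B$ consecutive blocks, by a rule that may depend on $\mu$. Block $b$ has $m_b$ levels, and its extreme levels are a distance $\ell_b$ apart. Call an off-diagonal entry *inner* if both indices lie in one block, and *outer* otherwise.

Realize the diagonal and inner parts of $W$ as the values at time $s$ of independent Brownian motions. Let $\mathcal G(\epsilon,\sigma)$ reveal $\mu$, the first motion up to time $s-\epsilon$, and the second up to time $\delta=s-\sigma$. Then

$$H=X+\eta+Y+Y^{\rm out}.$$

The matrix $X$ is known and block diagonal. The hidden diagonal, inner and outer parts $\eta,Y,Y^{\rm out}$ have variances $\epsilon,\sigma,s$. Put $\mathcal I(\epsilon,\sigma)=I(\lambda;\mathcal G(\epsilon,\sigma))$. This function is nonincreasing in both arguments, and $I_N=\mathcal I(0,s)$.

Our first estimate holds for $0<\epsilon\le\sigma\le s$:

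$$\mathcal I(\epsilon,\sigma)\le-\sum_{k=2}^N\ln\left[1-(1-\epsilon)^k\right]\le\frac{\pi^2}{6\epsilon}.\tag{5}$$

To prove it, take an orthonormal basis of unitarily invariant functions $f$ of the traceless GUE, each a Hermite polynomial of pure degree $n$ in the entries. The number of those of degree $n$ is the number of partitions of $n$ into parts from $\{2,\dots,N\}$. The hidden noise contains a full traceless GUE component of variance $\epsilon$, so Mehler's formula gives

$$\mathsf E\big(\mathsf E[f\mid\mathcal G]\big)^2\le(1-\epsilon)^n.\tag{6}$$

The density of the joint law with respect to the product law is therefore the $L^2$-convergent series $L=\sum_f f(\lambda)\,\mathsf E[f\mid\mathcal G]$. Jensen's inequality gives $\mathcal I\le\ln\|L\|_{L^2}^2$, and Eq. (5) follows.

&nbsp;

The second estimate bounds the cost of hiding part of the diagonal. Let $g_j=\mu_{j+1}-\mu_j$, and call $j$ a *cut* if $j$ and $j+1$ lie in different blocks. If all $m_b\le m$, then for $0<\epsilon\le s$

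$$I_N-\mathcal I(\epsilon,s)\le C\,\mathsf E\Big[\sum_{\rm cuts}\ln\Big(2m+\frac{g_j}{\sqrt s}\Big)+\Big(\frac\epsilon s\Big)^{1/8}\sum_b m_b^2\Big(1+\frac{\ell_b^2}s\Big)\Big].\tag{7}$$

The proof rests on one observation. Rotations inside disjoint diagonal blocks preserve the law of the remaining entries. Hence, given these blocks, the law of $\lambda$ depends only on their spectra. The spectrum of a $2\times2$ block is fixed by its trace and by

$$\tfrac14(x_j-x_l)^2+|W_{jl}|^2,\tag{8}$$

where $|W_{jl}|^2$ is exponential with mean $s$.

Suppose $x^*$ arises from $x$ by moving two coordinates closer while keeping their sum. Comparing the two shifted exponentials in (8) gives $d\mathcal P_x/d\mathcal P_{x^*}\le\exp[(\|x\|^2-\|x^*\|^2)/2s]$. Every vector majorized by $x$ is reached by finitely many such moves and a permutation [7]. Thus, in any dimension,

$$\mathrm{KL}(\mathcal P_x\,\|\,\mathcal P_{x^*})\le\frac{\|x\|^2-\|x^*\|^2}{2s}\qquad\text{if }x^*\prec x.\tag{9}$$

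The left side of Eq. (7) equals $I(\lambda;\eta\mid\mathcal G)$, with $\mathcal G=\mathcal G(\epsilon,s)$. Let $S=(S_j)$ be the partial sums of $\eta$ at the cuts. By the chain rule and the observation above,

$$I(\lambda;\eta\mid\mathcal G)\le I(\lambda;S\mid\mathcal G)+\sum_bI(\lambda_b;\eta_b\mid\mathcal G).$$

Here $\lambda_b$ and $\eta_b$ are the spectrum and the hidden diagonal of block $b$, both centered. We bound these terms for fixed $\mu$.

For the first term, condition on $\mathcal G$. The increments of $S$ have variance at most $m\epsilon$, so $h(S)\le\frac12(B-1)\ln(2\pi em\epsilon)$. At a cut $j$, put $u=(\eta_j-\eta_{j+1})/2$ and let $\eta^\perp$ be the component of $\eta$ independent of $u$. Then $S_j-u$ and all other partial sums are functions of $\eta^\perp$. Therefore

$$h(S\mid\lambda)\ge\sum_{\rm cuts}\Big[\tfrac12\ln(\pi e\epsilon)-I(u;\lambda\mid\eta^\perp)\Big].$$

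The variable $u$ influences $\lambda$ only through (8). Given $u$, that quantity has entropy $\ln(es)$. Its variance is at most $\frac32s^2+\frac12s(X_{jj}-X_{j+1,j+1})^2$. The Gaussian bound on entropy then shows that $I(u;\lambda\mid\eta^\perp)$ has mean at most $C+\ln(2+g_j/\sqrt s)$. This yields the first sum in Eq. (7).

For the second term, work inside one block of size $m_b\ge2$, with all vectors centered. If $\epsilon>s/2$, apply Eq. (9) with $x^*=0$. Otherwise write $x=x'+\eta$ with $x'$ known, and set $t=(\epsilon/s)^{1/4}$.

Every proper partial sum of the decreasing rearrangement of $x'$ is at least $|x_1'-x_2'|/m_b$. Hence $(1-t)x'\prec x$ unless $|x_1'-x_2'|<m_b\sum|\eta_j|/t$. Since $x_1'-x_2'$ is Gaussian with variance at least $s$ and is independent of $\eta$, this exceptional event has probability $p\le m_b^2t$.

Take $x^*=0$ on that event and $x^*=(1-t)x'$ off it. Revealing which case occurs costs entropy at most $2\sqrt p$. After that, $\mathcal P_{x^*}$ is an admissible reference law, so Eq. (9) gives

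$$I(\lambda_b;\eta_b\mid\mathcal G)\le2\sqrt p+\frac{m_b\epsilon+2t\,\mathsf E\|x'\|^2+(p\,\mathsf E\|x'\|^4)^{1/2}}{2s}.$$

As $(\mathsf E\|x'\|^4)^{1/2}\le Cm_b(\ell_b^2+s)$, Eq. (7) is proved.

&nbsp;

The third estimate is the exchange of one kind of noise for the other. Let $0<\epsilon\le\sigma<s$, write $\langle\cdot\rangle$ for the expectation given both $\lambda$ and $\mathcal G$, and put $d=\langle\eta\rangle/\epsilon$, $\Theta=\langle Y\rangle/\sigma$. The function $\mathcal I$ is continuously differentiable, with

$$-\partial_\epsilon\mathcal I=\tfrac12\mathsf E\|d\|^2,\qquad-\partial_\sigma\mathcal I=\tfrac12\mathsf E\|\Theta\|^2.\tag{10}$$

Indeed, $\mathcal I=I(\lambda;\mu)+I(W;X\mid\mu)-I(W;X\mid\mu,\lambda)$. The matrix $X$ is an observation of the diagonal and inner parts of $W$ through Gaussian channels with signal-to-noise ratios $1/\epsilon-1/s$ and $1/\sigma-1/s$. The derivative of the information in such a ratio is half the minimum mean square error [10]. Subtracting the two errors gives Eq. (10).

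Given $\lambda$ and $\mathcal G$, the matrix $H$ lies on a unitary orbit. Its density with respect to the invariant measure is proportional to

$$\exp\Big(-\frac{\|\eta\|^2}{2\epsilon}-\frac{\|Y\|^2}{2\sigma}-\frac{\|Y^{\rm out}\|^2}{2s}\Big).$$

The derivative of this density along a rotation integrates to zero. A rotation inside one block leaves $\|Y^{\rm out}\|$ unchanged. With all matrices restricted to that block, we obtain $\langle[H,\eta/\epsilon+Y/\sigma]\rangle=0$, that is,

$$[X,d]+[X,\Theta]=\Big(\frac1\epsilon-\frac1\sigma\Big)\big\langle[\eta,Y]\big\rangle.\tag{11}$$

Fix $\Lambda\ge1$. Call the block *good* if the following three conditions hold:

(i) $\|[X,\mathrm{diag}\,a]\|^2\ge m_b\delta\|a\|^2$ for every real vector $a$ with zero sum;

(ii) $\sum_{l\ne j}|X_{jl}|^2\le2m_b\delta$ for every $j$;

(iii) the spectrum of $X$ in the block has squared width at most $\Lambda m_b\delta$.

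Given $\mu$, conditions (i) and (ii) hold, and the width is at most $\ell_b+C\sqrt{m_bs}$, except with probability $Ce^{-cm_b}$. For (ii) and the width these are standard Gaussian tail bounds.

For (i) we use the matrix Chernoff bound [11]. Consider independent positive semidefinite $n\times n$ matrices of norm at most $r$, whose expected sum has least eigenvalue $w$. For $0<t<1$, their sum has an eigenvalue below $tw$ with probability at most $ne^{-(1-t)^2w/2r}$. Apply this, on vectors with zero sum, to the graph Laplacian with weights $\min(|X_{jl}|^2,2\delta)$. There $r=4\delta$ and $w=(1-e^{-2})m_b\delta$, while (i) requires only the eigenvalue $m_b\delta/2$.

Define a vector $Q_b$ with components

$$Q_j=\sum_{l\in b}(\eta_j-\eta_l)\,\mathrm{Re}\,(X_{jl}^*Y_{jl}).$$

Its components sum to zero, and given $\mu$,

$$\mathsf E\|Q_b\|^2\le m_b^2\epsilon\sigma\delta,\qquad\mathsf E\|Q_b\|^4\le C(m_b^2\epsilon\sigma\delta)^2.\tag{12}$$

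Let $d_b$ be the centered restriction of $d$ to the block. The scalar product of Eq. (11) with $[X,d]$ gives

$$\|[X,d]\|^2\le\|[X,d]\|\,\|[X,\Theta]\|+\frac2\epsilon\|d_b\|\,\|\langle Q_b\rangle\|.$$

In a good block, (i) and (iii) turn this into

$$\|d_b\|^2\le2\Lambda\|\Theta_b\|^2+\frac{8\|\langle Q_b\rangle\|^2}{(\epsilon m_b\delta)^2}.$$

The remaining components of $d$ are the $B-1$ directions constant on blocks and the centered directions of bad blocks. These subspaces are determined by $\mathcal G$. By Jensen's inequality each direction contributes at most $1/\epsilon$ to $\mathsf E\|d\|^2$. So $-\partial_\epsilon\mathcal I\le-2\Lambda\partial_\sigma\mathcal I+\mathcal E/2\epsilon$, where

$$\mathcal E=\mathsf E\Big[B-1+\sum_{\rm bad}m_b+\frac8{\epsilon\delta^2}\sum_{\rm good}\frac{\|\langle Q_b\rangle\|^2}{m_b^2}\Big].\tag{13}$$

By Eq. (12), the last term is at most $8(\sigma/\delta)\,\mathsf EB$.

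Now integrate along the segment $\sigma=\sigma_0-2\Lambda\epsilon$, $\epsilon_0\le\epsilon\le\epsilon_1$. For $\sigma_0<s$ and $0<\epsilon_0\le\epsilon_1\le\sigma_0/4\Lambda$, monotonicity in $\sigma$ then gives

$$\mathcal I(\epsilon_0,\sigma_0)\le\mathcal I(\epsilon_1,\sigma_0-2\Lambda\epsilon_1)+\tfrac12\ln(\epsilon_1/\epsilon_0)\,\sup\mathcal E,\tag{14}$$

with the supremum taken over the segment.

&nbsp;

With these three estimates we turn to *strong non-Hermiticity*. Fix $v$ and use a single block. Constants may now depend on the fixed parameters. We first show that for fixed $0<\epsilon\le\sigma\le s$,

$$\mathcal I(\epsilon,\sigma)\to-\frac12\sum_{k\ge2}\ln(1-\rho_k),\qquad\rho_k=(1-\sigma)^k+k(\sigma-\epsilon)q^{k-1}.\tag{15}$$

The argument follows the pattern of Janson's second-moment analysis of likelihood ratios [12].

Let $T_k,U_k$ be the Chebyshev polynomials, and let $\phi_k(G)$ be $2k^{-1/2}\,\mathrm{Tr}\,T_k(G/2\sqrt N)$ minus its GUE mean. We need two classical facts [13] about jointly Gaussian GUE matrices $G_a$ with correlation coefficients $c_{ab}$. First, the $\phi_k(G_a)$ converge, with all moments, to Gaussians of covariance $\delta_{kl}c_{ab}^k$. Second,

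$$N^{-1}\mathsf E\,\mathrm{Tr}\big[U_k(G_a/2\sqrt N)\,U_l(G_b/2\sqrt N)\big]\to\delta_{kl}c_{ab}^k.\tag{16}$$

Removing traces does not affect Eq. (16). Nor does it affect the limit of $\phi_k$ for $k\ge2$, because $N^{-1}\mathrm{Tr}\,U_{k-1}\to0$.

The derivative of $\phi_k(H)$ in $H_{jj}$ is $\sqrt{k/N}\,U_{k-1}(H/2\sqrt N)_{jj}$. Expanding the square and using Eq. (16), we find that

$$\mathsf E\big[U_{k-1}(H/2\sqrt N)\mid\mu\big]-q^{(k-1)/2}\,U_{k-1}(\mathrm{diag}\,\mu/2\sqrt{qN})$$

has mean square norm $o(N)$. By the Gaussian Poincaré inequality, each diagonal entry of $U_{k-1}(H/2\sqrt N)$ has mean conditional variance $O(1/N)$. Let $\zeta$ be an independent isotropic Gaussian summand of $\xi$. The Poincaré inequality in $\zeta$ now gives, in $L^2$,

$$\begin{aligned}\phi_k(H)&=\mathsf E_\zeta\,\phi_k(H)+\Xi_k(\zeta)+o(1),\\ \Xi_k(\zeta)&=\sqrt{kq^{k-1}/N}\,\sum_j\zeta_j\,U_{k-1}(\mu_j/2\sqrt{qN}).\end{aligned}\tag{17}$$

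Given $\mu$, the $\Xi_k$ with $k\ge2$ are Gaussian. Their covariance tends to $\delta_{kl}kq^{k-1}$ times the variance of $\zeta$.

Take copies $H_1,H_2,\dots$ of $H$ that are independent given $\mathcal G$. Let $\zeta$ be a summand of variance $\sigma-\epsilon$ of their common revealed diagonal. If each copy were given its own independent $\zeta$, they would be, up to a joint rotation, GUE matrices with mutual correlation $1-\sigma$.

By Eq. (17), sharing $\zeta$ multiplies the limiting characteristic function by a Gaussian factor. This factor adds $k(\sigma-\epsilon)q^{k-1}$ to the covariance between distinct copies. So the $\phi_k(H_a)$ converge to standard Gaussians, independent for different $k$, with correlation $\rho_k$ between copies. All moments converge, since each $H_a$ has a GUE spectrum. This step also allows $\epsilon=0$.

Put $\psi_k=\rho_k^{-1/2}\,\mathsf E[\phi_k\mid\mathcal G]$, and let $\mathrm{He}_{\mathbf n}$ be a product of normalized Hermite polynomials of degrees $n_2,n_3,\dots$. Every joint moment of $\phi$, $\psi$ and the variables $\mathsf E[\mathrm{He}_{\mathbf n}(\phi)\mid\mathcal G]$ is a moment of finitely many copies. It therefore converges to its Gaussian value. Hence the $(\phi_k,\psi_k)$ tend to independent Gaussian pairs of correlation $\sqrt{\rho_k}$, and

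$$\mathsf E[\mathrm{He}_{\mathbf n}(\phi)\mid\mathcal G]-\mathrm{He}_{\mathbf n}(\psi)\prod_k\rho_k^{n_k/2}\to0\quad\text{in }L^2 .$$

The $\mathrm{He}_{\mathbf n}(\phi)$ with $\sum kn_k\le n$ form an asymptotically orthonormal basis of the invariant polynomials of degree at most $n$. By Eq. (6), the part of $L$ of higher degree is small in $L^2$ for large $n$, uniformly in $N$. So under the product measure, $L$ converges in law to the likelihood ratio of these Gaussian pairs. Since $L$ is bounded in $L^2$, the mean of $L\ln L$ converges too. This proves Eq. (15).

At $(\epsilon,\sigma)=(0,s)$, Eq. (17) and the covariance formula above give

$$\mathsf E[\phi_k\mid\mathcal G]=q^{k/2}\phi_k(\mathrm{diag}\,\mu/\sqrt q)+\Xi_k(\xi)+o(1).$$

By Taylor expansion in $\xi$, this equals $2k^{-1/2}q^{k/2}\sum_jT_k(x_j/2\sqrt{qN})$ minus its mean, up to $o(1)$ in $L^2$. Mutual information is lower semicontinuous under weak convergence. The information between the power sums of orders $2,\dots,K$ therefore has lower limit at least the corresponding partial sum in Eq. (2).

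It remains to prove the matching upper bound. Fix $\sigma_0\in(0,s)$. The width of the spectrum of $X$ is at most $C\sqrt N$ except with exponentially small probability. With a large constant $\Lambda$, the single block is thus bad with probability at most $Ce^{-cN}$, and $\mathcal E\le C$. Equations (14) and (5) give, for every such $\sigma_0$, the preliminary bound

$$\mathcal I(N^{-33},\sigma_0)\le C\ln N.\tag{18}$$

We feed this back into Eq. (13), on a segment with $\epsilon_0=N^{-32}$ and fixed $\epsilon_1$. Let $\eta',Y'$ be the increments revealed in passing from $\mathcal G(\epsilon,\sigma)$ to $\mathcal G(\epsilon/2,\sigma/2)$. Let $Q'$ be formed from them as $Q$ was formed from $\eta,Y$. Given $\mathcal G$ and $W$, these increments are independent with means $\eta/2$ and $Y/2$. Hence $\langle Q'\rangle=\langle Q\rangle/4$.

Let $D$ be the relative entropy of the law of $(\eta',Y')$ given $(\lambda,\mathcal G)$ with respect to its unconditioned Gaussian law. By Eq. (18) with $\sigma_0/4$ in place of $\sigma_0$,

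$$\mathsf ED\le\mathcal I(\epsilon/2,\sigma/2)\le C\ln N .$$

For a unit vector $a$, the variable $a\cdot Q'$ is a centered bilinear form under that Gaussian law. On the good event, (ii) bounds its variance by $w^2=N\epsilon\sigma\delta$. So $\exp(a\cdot Q'/Cw)$ has mean at most $2$. The entropy inequality then gives $\|\langle Q\rangle\|\le Cw(1+D)$ on the good event.

Combine this with Eq. (12) through Hölder's inequality $\mathsf EF^2\le(\mathsf EF)^{2/3}(\mathsf EF^4)^{1/3}$. The result is

$$\mathcal E\le CN^{-1/3}(\ln N)^{2/3}$$

uniformly on the segment. The error in Eq. (14) therefore tends to zero. Equation (7), which now has no cuts, gives $I_N-\mathcal I(\epsilon_0,s)\le C/N$. Altogether,

$$I_N\le\mathcal I(\epsilon_1,\sigma_0-2\Lambda\epsilon_1)+o(1).$$

Apply Eq. (15), let $\epsilon_1\to0$, and then let $\sigma_0\to s$. Each $\rho_k$ tends to $q^k+ksq^{k-1}$, which is less than $1$ for $k\ge2$, and the $\rho_k$ decay exponentially in $k$, uniformly in these limits. This completes the proof of Eq. (2) and of the statement about power sums.

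The latter statement describes the whole joint law. Draw the two sets of power sums from their true joint law, and then complete each spectrum independently, given its own power sums. The relative entropy of the true joint law with respect to this one is exactly the information lost by keeping only the power sums. So the two laws approach each other in total variation as $N\to\infty$ and then $K\to\infty$.

&nbsp;

We now let $v$ depend on $N$, so as to include *weak non-Hermiticity*, and prove Eq. (3). Constants are again absolute, and $v^2/2\le s\le v^2$.

We use the following properties of the GUE levels [14]. Their mean density is at most $C\sqrt N$. Being determinantal, they have a two-point function at most the product of the densities. An interval containing $n$ levels on average is empty with probability at most $e^{-n}$. We also use the theorem of Götze and Tikhomirov [15]: the mean number of levels in any interval differs from its semicircle value by at most $C$.

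Since $\mathsf E\sum g_j\le C\sqrt N$, concavity of the logarithm gives, for every $M>0$,

$$\mathsf E\sum_{\rm cuts}\ln\Big(2m+\frac{g_j}{\sqrt s}\Big)\le\mathsf EB\,\ln(2m+M)+\frac CM\sqrt{\frac Ns}.\tag{19}$$

If $Ns\le1$, take blocks of size one, $\epsilon=s$ and $M=(Ns)^{-1/2}$. In Eq. (5) use $1-q^k\ge ks/2$. Together with Eqs. (7) and (19), this gives $I_N\le CN\ln(2/Ns)$.

If $Ns>1$, put $m=\lceil Ns\rceil$. Build the blocks from left to right, extending each as long as $m_b\le m$ and $\ell_b^2\le m_bs$. When the second condition stops a block, the gaps following its levels satisfy $\sum g_j^2>s$, by the Cauchy-Schwarz inequality. Hence

$$B\le1+N/m+\sum_j\min(1,g_j^2/s).$$

The $g_j$ are $\sqrt q$ times the gaps of a standard GUE matrix. On average, at most $C$ of those gaps are not contained in $[-2\sqrt N,2\sqrt N]$. The sum of squares of the others is at most the area of the set of pairs of points in this interval with no level between them. The semicircle density $\nu$ is concave on $[-2,2]$, so the mean area is at most

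$$CN\int_{-2}^2\!\int_{-2}^2e^{-N\nu(a)|a-a'|/2}\,da'\,da\le C\int_{-2}^2\frac{da}{\nu(a)}\le C.$$

Thus $\mathsf EB\le C/s$.

Take $\sigma_0=s/2$. With an absolute constant $\Lambda$, block $b$ is bad with probability at most $Ce^{-cm_b}$. It follows that $\mathcal E\le C\,\mathsf EB\le C/s$. Choose $\epsilon_1=s/8\Lambda$, $\epsilon_0=\epsilon_1m^{-24}$ and $M=\sqrt{Ns}$. Each block then contributes at most $C$ to the second sum in Eq. (7). Equations (7), (19), (14) and (5) together give $I_N\le Cs^{-1}\ln(2Ns)$. The two cases prove the upper bound in Eq. (3).

For the lower bound, restore the traces in Eq. (4), which are independent of the traceless parts. Define

$$\theta=\frac1{Ns}\,\mathsf E\,\big\|\mathsf E[\xi\mid\mathrm{spec}\,H,\mu]\big\|^2.$$

The residual variance of $\xi$ is $Ns(1-\theta)$, and all of it lies in the $N-1$ traceless directions. Since Gaussians maximize entropy at given variance,

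$$I_N\ge I(\lambda;\xi\mid\mu)\ge-\frac{N-1}2\ln\frac{N(1-\theta)}{N-1}\ge-\frac{N-1}2\ln(1-\theta)-\frac12.\tag{20}$$

To estimate $\theta$, put $G=\mathrm{diag}\,\mu/\sqrt q$. Up to a joint rotation, $G$ and $H$ are standard GUE matrices with correlation $\sqrt q$. Let $E_i$ be the levels of $H$. The Hermite expansion and the inequality $1-q^{n/2}\le ns$ give

$$\mathsf E\|e^{i\omega H}-e^{i\omega G}\|^2\le2s\,\mathsf E\sum_{i,j}\Big|\frac{e^{i\omega E_i}-e^{i\omega E_j}}{E_i-E_j}\Big|^2\le CNs\big(\omega^2+|\omega|\sqrt N\big).\tag{21}$$

The middle sum, whose diagonal terms are $\omega^2$, is the squared norm of the derivative of $H\mapsto e^{i\omega H}$.

For $\kappa>0$ let $\Omega=\kappa\sqrt N$. Let $f$ be a primitive of $\sin(\Omega u)/\Omega u$, and put $F_j=\mathrm{Tr}\,f(H-G_{jj})$. Gaussian integration by parts and Eq. (21) give

$$\sum_j\mathsf E\,\xi_jF_j=\frac s{2\Omega}\int_{-\Omega}^{\Omega}\mathsf E\,\mathrm{Tr}\big(e^{i\omega H}e^{-i\omega G}\big)\,d\omega\ge Ns\big[1-CNs(\kappa+\kappa^2)\big].$$

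The function $(f')^2$ is positive definite, and the spectra of $G$ and $H$ have the same law. With the Poincaré inequality this yields

$$\sum_j\mathsf E\,\mathrm{Var}(F_j\mid\mu)\le s\,\mathsf E\sum_{i,j}f'(E_i-G_{jj})^2\le s\,\mathsf E\sum_{i,j}f'(E_i-E_j)^2\le Ns\Big(1+\frac C\kappa\Big).$$

By the Cauchy-Schwarz inequality,

$$\theta\ge\frac{\big[1-CNs(\kappa+\kappa^2)\big]_+^2}{1+C/\kappa}.$$

For $Ns\ge1$ take $\kappa=c/Ns$, which gives $\theta\ge c/Ns$. For $Ns\le1$ take $\kappa=c(Ns)^{-1/3}$, which gives both $\theta\ge c$ and $1-\theta\le C(Ns)^{1/3}$. In either case $-\ln(1-\theta)\ge c\ln(1+1/Ns)$. With Eq. (20), this completes the proof of Eq. (3).

&nbsp;

We add a remark on what remains open. All our statements concern complex Gaussian matrices. For $1\ll Nv^2\ll N$, the two sides of Eq. (3) differ by the factor $\ln(Nv^2)$, which Eq. (2) suggests is not needed. At fixed $Nv^2$ we have determined the order of $I_N/N$, but we have not shown that it converges.

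In summary, the complex spectrum of $H+ivA$ knows the levels of $H$ only through its real parts. At fixed $v$ it retains, besides the trace, only the finite amount of information given by Eq. (2). For $0<v\le1$, the information per level tends to zero if and only if $Nv^2\to\infty$, and tends to infinity if and only if $Nv^2\to0$. Weak non-Hermiticity is thus exactly the regime in which the spectrum retains a finite, nonzero amount of information per level.

&nbsp;

[1] Y. V. Fyodorov, B. A. Khoruzhenko and H.-J. Sommers, Phys. Rev. Lett. **79**, 557 (1997); cond-mat/9703152.

[2] J. Ginibre, J. Math. Phys. **6**, 440 (1965).

[3] G. Akemann, M. Cikovic and M. Venker, Commun. Math. Phys. **362**, 1111 (2018).

[4] M. Osman, arXiv:2310.15001.

[5] T. Bothner and A. Little, arXiv:2212.00525.

[6] B. C. Hall and C.-W. Ho, arXiv:2006.07168.

[7] A. W. Marshall, I. Olkin and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. (Springer, 2011), Chs. 2 and 9.

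[8] M. Kieburg and H. Kösters, Random Matrices Theory Appl. **5**, 1650015 (2016); M. Allard and M. Kieburg, *Correlation functions between singular values and eigenvalues*, preprint (2024).

[9] K. Husimi, Proc. Phys.-Math. Soc. Japan **22**, 264 (1940).

[10] D. Guo, S. Shamai and S. Verdú, IEEE Trans. Inf. Theory **51**, 1261 (2005).

[11] J. A. Tropp, Found. Comput. Math. **12**, 389 (2012).

[12] S. Janson, Combin. Probab. Comput. **4**, 369 (1995).

[13] K. Johansson, Duke Math. J. **91**, 151 (1998); T. Cabanal-Duvillard, Ann. Inst. H. Poincaré Probab. Statist. **37**, 373 (2001); J. A. Mingo and R. Speicher, *Free Probability and Random Matrices* (Springer, 2017).

[14] G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge University Press, 2010).

[15] F. Götze and A. Tikhomirov, Cent. Eur. J. Math. **3**, 666 (2005).
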